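\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Tail}{\mathrm{Tail}}
\newcommand{\OPT}{\mathit{OPT}}

\title{Optimal Approximation for Adaptive Submodular Optimization\\ over Coupled Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adaptive submodular maximization over many rounds that share a budget and cannot be revisited. Auletta, Ferraioli and Vinci gave a $0.316$-approximation when the rounds are independent and their values add up. We drop both assumptions. The objective may be any monotone adaptive submodular function of all the selections, and the rounds may be driven by an arbitrarily correlated process of public signals.

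We give a $(1-1/e-\epsilon)$-approximation of the optimal policy, and the constant is best possible. For fixed $\epsilon$, the running time is polynomial for independent rounds and quasi-polynomial for every signal process. The method also handles several budgets with small costs, together with large per-round quotas. It raises the approximation factor for adaptive multi-round influence maximization from $0.47$ to the optimal $1-1/e-\epsilon$. Finally, we show that if the correlation between rounds is hidden instead of public, the best polynomial-time factor for budget $B$ drops to $\Theta(1/\log B)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{abstract}

\noindent{\bf Keywords:} Stochastic Adaptive Optimization; Submodularity; Multistage Optimization.

\section{Introduction}
Suppose that a viral marketing campaign lasts $T$ weeks and can pay for $B$ seeds overall. Every week the advertiser places some seeds, watches the cascades, and decides when to stop spending. If the advertiser could move freely between weeks, the adaptive greedy algorithm of Golovin and Krause \cite{GK} would give a $(1-1/e)$-approximation. But a week that has passed is gone, and the greedy choice may lie in the past. Does this irrevocability make adaptive submodular maximization harder to approximate?

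Auletta, Ferraioli and Vinci \cite{AFV} raised this issue through the \emph{Stochastic Budgeted Multi-round Submodular Maximization} (SBMSm) problem. There, the rounds are independent and the objective is the sum of their values, so the remaining budget is the only link between past and future. In a real campaign there are two further links. First, a customer won in the first week is worth less in the second, so the \emph{objective} couples the rounds. Second, news, prices and polls persist, so the \emph{environment} couples them too. With either link, the value of the future depends on the whole history.

In this work we show that the approximation threshold remains $1-1/e$ in the presence of both links.

\paragraph{Related Works.}
For SBMSm, \cite{AFV} obtained the factor $\frac12(1-1/e-\epsilon)$ under a strengthening of adaptive submodularity. They asked to close the gap with the $1-1/e$ hardness bound of Feige \cite{Feige}.

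Less is known for objectives that couple the rounds. Sun et al.\ \cite{Sun} count the nodes influenced in at least one round, with $k$ seeds per round, and approximate the adaptive optimum within $1-e^{-(1-1/e)}-\epsilon\approx0.47$. When items arrive one at a time, Tang and Yuan \cite{TY} obtain $(1-1/e)/4$ under an additional condition called semi-policywise submodularity, and Fujii and Kashima \cite{FK} treat random arrival orders. These two works use a stronger benchmark, which ignores the order. For submodular functions of items with mutually independent states, a non-adaptive policy achieves $1-1/e-\epsilon$ \cite{AN}, but cascades from different seeds are not independent. Submodular prophet inequalities \cite{RS,CL} also assume independent arrivals. Like \cite{AFV} and \cite{PPSW}, we compare with the best policy that obeys the same rules as ours.

For correlated environments given by a simulator, the classical sampling algorithms take time exponential in the number of rounds \cite{SS}. Nested simulation of small depth avoids this for optimal stopping \cite{CG}, for packing problems with linear rewards \cite{CCG}, and for convex programs \cite{ZJ}. The work of Cetin, Chen and Goldberg \cite{CCG} is the closest to ours in technique. They run a gradient method on a penalized linear program, evaluate its iterates recursively, and get an additive error $\epsilon T$. We borrow the idea of evaluating an iterative algorithm by recursive simulation. Our problem, however, is not convex, and what a policy learns depends on what it selects. We also draw on decreasing thresholds \cite{BV} and exponential prices \cite{AG} from offline submodular maximization.

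\paragraph{Our Contribution.}
We define the \emph{Coupled Multi-round Submodular Maximization} (CMSm) problem. Its objective is an arbitrary monotone adaptive submodular function, and each round begins with a public signal that may depend on all earlier signals.

Our main result is a $(1-1/e-\epsilon)$-approximation for every total budget $B$ and every number of rounds (Theorem~\ref{thm:card}). On instances of size $N$ it runs in time $N^{\mathrm{poly}(1/\epsilon,\log K)}$, where $K$ bounds how much the signals can raise the value of the future. Independent rounds have $K=1$, and $K$ is always polynomially bounded. The constant $1-1/e$ is optimal already for one deterministic round \cite{Feige}. As a special case this closes the gap left in \cite{AFV}, although our running time, unlike theirs, is not polynomial in $1/\epsilon$.

The same factor holds for several budgets with small costs, combined with large per-round quotas (Theorem~\ref{thm:pack}). From this we derive an optimal polynomial-time approximation for the problem of Sun et al., for all values of $k$ (Theorem~\ref{thm:sun}).

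Our policy is a stack of \emph{layers}. Each layer is itself a policy, which passes once through the rounds. It adds an item if the expected gain exceeds a price, where gain and price both take into account what the lower layers \emph{will do in the future}. The price grows exponentially with the total spending and decreases from one layer to the next. We show that each layer makes the progress of one step of the greedy algorithm, and that the number of layers depends only on $\epsilon$ and $K$. Hence a layer can afford to simulate those below it.

Finally, we show that our assumption on the environment cannot be dropped. If the hidden states of one round may predict later rounds, the approximation threshold is $\Theta(1/\log B)$ (Theorem~\ref{thm:hidden}).

\section{Model and Definitions}
\paragraph{Preliminary Notation.}
We write $[k]=\{1,\dots,k\}$, $S+v=S\cup\{v\}$ and $z_{\le t}=(z_1,\dots,z_t)$. A cost function on items is extended to sets by summation.

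\subsection{A Setting with Coupled Rounds}
The set $V$ of \emph{items} is partitioned into \emph{rounds} $V_1,\dots,V_T$. Let $V_{>t}=\bigcup_{s>t}V_s$ and $N=|V|+T$. The environment is generated as follows, with fresh randomness at each draw. For $t=1,\dots,T$, a \emph{signal} $z_t$ is drawn from a distribution that depends on $z_{<t}$. Then a vector of \emph{states} $\eta_t=(\eta(v))_{v\in V_t}$ is drawn from a distribution that depends on $z_{\le t}$. States within a round may be dependent. Signals and states take finitely many values.

In round $t$, a \emph{policy} sees $z_t$, selects items of $V_t$ one by one, and then leaves the round for good. It learns only the states of the items it selects. With \emph{immediate feedback}, as in \cite{AFV}, it learns each state upon selection. With \emph{delayed feedback}, as in \cite{Sun}, it learns them at the end of the round. Our algorithm works with either kind, and is compared with the optimum for the same kind.

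There are $d\ge1$ budgets, each normalized to $1$. An item $v\in V_t$ has costs $c_1(v),\dots,c_d(v)\ge0$, which may depend on $z_{\le t}$. Let $\bar c(v)=\max_jc_j(v)$. Round $t$ also has a \emph{quota} $k_t$. For $\beta\geq 1$, a policy is \emph{$\beta$-feasible} if its selected set $S$ always satisfies $c_j(S)\le\beta$ for all $j$ and $|S\cap V_t|\le k_t$ for all $t$. \emph{Feasible} means $1$-feasible. A round without a quota is given one that exceeds $|V_t|$ and is as large as we need. A \emph{total budget of $B$ items} is the case $d=1$, $c_1\equiv1/B$, without quotas.

Let $\rho_t$ collect the coins used in round $t$ by all policies under discussion. With immediate feedback, let $\F_t$ be the $\sigma$-field generated by $(z_{\le t},\eta_{\le t},\rho_{\le t})$, and call $Y_t=(z_{>t},\eta_{>t},\rho_{>t})$ the \emph{future}. With delayed feedback, move $\eta_t$ from $\F_t$ to $Y_t$. In both cases:
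\begin{itemize}
\item[(F1)] every decision taken in rounds $1,\dots,t$ is $\F_t$-measurable;
\item[(F2)] the conditional law of $Y_t$ given $\F_t$ depends only on $z_{\le t}$.
\end{itemize}

\subsection{Properties of the Objective Function}
The objective is a function $f(S)=f(S,\eta,z)$ with $f(\emptyset)=0$ and $0\le f(S+v)-f(S)\le\Lambda$. For a fixed set $S$ and item $v$, define the random variable
\[
\Delta(v\mid S)=\E\big[f(S+v)-f(S)\ \big|\ z,\ (\eta(u))_{u\in S}\big].
\]
If $S$ or $v$ is random, $\Delta(v\mid S)$ means this family evaluated at the realized $S$ and $v$.

\begin{definition}[\cite{GK}]
The objective is \emph{adaptive submodular} if, with probability one,
\begin{equation}\label{eq:sub}
\Delta(v\mid S')\le\Delta(v\mid S)\qquad\text{for all }v\text{ and all }S\subseteq S'.
\end{equation}
\end{definition}

We assume \eqref{eq:sub} throughout. We do not need the strong adaptive submodularity of \cite{AFV}.

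An \emph{exploration} is a random list of distinct items in which the next item, or the decision to stop, is determined by $z$, the coins and the states of the items already listed. It need not follow the order of the rounds. The following standard identity lets us evaluate the same set in different orders.

\begin{lemma}\label{lem:tel}
If an exploration $u_1,u_2,\dots$ lists the set $S$, then
$\E[f(S)\mid z]=\E\big[\sum_i\Delta(u_i\mid\{u_1,\dots,u_{i-1}\})\ \big|\ z\big]$.
\end{lemma}
\begin{proof}
Condition on $z$, the coins, and the first $i-1$ items with their states. This determines whether $u_i$ exists and which item it is, and it reveals nothing else about $\eta$. So the $i$-th increment of $f$ has conditional mean $\Delta(u_i\mid\{u_1,\dots,u_{i-1}\})$. Sum over $i$.
\end{proof}

\subsection{The Coupled Multi-round Submodular Maximization Problem}
The value of a policy $\pi$ that selects $S$ is $\sigma(\pi)=\E f(S)$. CMSm asks for a feasible policy of maximum value, and we denote this value by $\OPT$. As in \cite{AFV}, we know a bound $0<\lambda\le\OPT$ with $\Lambda/\lambda$ polynomial in $N$. We can compute costs, and we have two oracles:
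\begin{itemize}
\item[(O1)] given $z_{\le t}$, draw $\eta_t$ or $z_{t+1}$;
\item[(O2)] given $z$, $v$, $S$ and the states of $S$, draw a number in $[0,\Lambda]$ with mean $\Delta(v\mid S)$.
\end{itemize}
One obtains (O2) by sampling the unobserved states conditionally and evaluating $f$ twice, which is the access assumed in \cite{AFV}. The running time of a policy is the number of arithmetic operations and oracle calls in one execution.

\begin{definition}
An instance has \emph{spread} at most $K\ge1$ if, for every $t$ and every realization of $z_{\le t}$, every feasible policy that selects nothing up to round $t$ has conditional value at most $K\cdot\OPT$ given $z_{\le t}$.
\end{definition}

Without signals, $K=1$. We also have $K=1$ if the pairs $(z_t,\eta_t)$ are independent, the costs in round $t$ depend only on $z_t$, and $f(S)$ depends only on the pairs of the rounds that $S$ meets. Indeed, hard-wiring $z_{\le t}$ into the policy turns its conditional value into the value of a feasible policy. We refer to these cases as \emph{independent rounds}. Every instance has spread at most $N\Lambda/\lambda$.

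\subsection{Applications}
\paragraph{Additive Rounds.}
SBMSm is the case with no signals and $f(S)=\sum_tf_t(S\cap V_t,\eta_t)$.\footnote{If $f_t(\emptyset,\eta_t)\neq0$, subtract it. Our proofs lose only $O(\epsilon)\max\{\OPT,\lambda\}$ beyond the factor $1-1/e$, so the guarantee carries over to the original objective.}

\paragraph{Influence Maximization.}
An item $(t,v)$ seeds node $v$ in round $t$. Each round has its own independent cascade, whose edge probabilities may depend on $z_{\le t}$. A node $u$ that is reached in the set of rounds $M_u$ contributes $\varphi_u(M_u)$, where $\varphi_u$ is monotone and submodular with $\varphi_u(\emptyset)=0$. Additive $\varphi_u$ gives the objective of \cite{AFV}, and $\varphi_u(M)=\min\{|M|,1\}$ gives that of \cite{Sun}. Other choices model repeated exposure or a discounted first adoption. Appendix~\ref{app} verifies \eqref{eq:sub}.

\paragraph{Multistage Selection.}
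With trivial states, $z_t$ can describe a batch of elements offered in round $t$. CMSm then asks to select irrevocably from arbitrarily correlated batches so as to maximize a monotone submodular function.

\section{Layered Approximation Algorithm}\label{sec:alg}
\begin{remark}
Neither approach of \cite{AFV} extends to CMSm. Their dynamic program is indexed by the round and the remaining budget, whereas the objective of \cite{Sun} would also require the set of nodes reached so far. Their greedy policy splits the budget in advance, which can now lose a factor $\Omega(T)$. To see this, let every round have $B$ items. Independently for each round, the signal announces with probability $1/T$ that they are worth $1$ each, and otherwise that they are worthless. A fixed split earns $B/T$, while waiting for a good round earns at least $(1-1/e)B$.
\end{remark}

For use in Section~\ref{sec:small}, we allow the benchmark to have larger budgets than our policy. Call an instance \emph{$(U,K,\beta)$-bounded} if
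\begin{itemize}
\item[(B1)] every $\beta$-feasible policy has value at most $U$, and
\item[(B2)] for all $t$ and $z_{\le t}$, every $\beta$-feasible policy that selects nothing up to round $t$ has conditional value at most $KU$ given $z_{\le t}$.
\end{itemize}
The algorithm receives $U,K,\beta$ and $\epsilon\in(0,1/10]$, and sets
\[
\kappa=\frac1\epsilon\ln\frac{8Kd^2}{\epsilon^3},\quad
L=\Big\lfloor\frac{(1-4\epsilon)\kappa}{\epsilon}\Big\rfloor,\quad
\theta=\frac{2KU}{\epsilon^2},\quad
w=\frac{\epsilon^3}{4Kd},\quad
m_t=\Big\lfloor\frac{(1-2\epsilon)k_t}{L}\Big\rfloor .
\]
In this section we assume
\begin{equation}\label{eq:small}
\bar c(v)\le\epsilon/\kappa\ \text{ for all }v,\qquad k_t\ge\kappa/\epsilon^2\ \text{ for all }t.
\end{equation}
Note that $1/\epsilon\le\kappa\le L$. Also $k_t/L\ge1/\epsilon$, so $m_t\ge(1-3\epsilon)k_t/L$, and therefore $k_t/m_t\le\kappa/\epsilon$.

\subsection{The Layered Policy}
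We first define a process that may exceed the budgets. It consists of layers $0,1,\dots,L$, which take turns in this order within each round. The \emph{view} of layer $\ell$ consists of the signals so far and the choices, estimates and revealed states of layers $0,\dots,\ell$. Thus a layer is unaffected by the layers above it.

Let $A^\ell$ be the set selected by layers $0,\dots,\ell$ over the whole horizon, with $A^{-1}=\emptyset$. At each \emph{step} of its turn in round $t$, a layer computes an estimate $\hat s(v)$, defined below, for every item of $V_t$ not yet selected. Give $v\in V_t$ the \emph{weight} $b(v)=\bar c(v)+1/k_t$.

\begin{quote}
\textbf{Round $t$ of the layered process.}
\begin{enumerate}
\item Layer $0$ repeats the following step while the items it has selected in this round weigh less than $\epsilon$ in total. Among the items with $\hat s(v)>\theta\bar c(v)$, it selects one maximizing $\hat s(v)/b(v)$. If there is none, its turn ends.
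\item For $\ell=1,\dots,L$, layer $\ell$ repeats the following step at most $m_t$ times. Among the items with $\hat s(v)>0$, it selects one maximizing $\hat s(v)$. If there is none, its turn ends.
\item If $t=T$, or if the items selected by layer $0$ so far have total $\bar c$-cost at least $\epsilon$, the process ends. We denote this last round by $\tau$.
\end{enumerate}
\end{quote}

Let $Z_{\ell,t}\ge0$ be the sum of the estimates, at the moment of selection, of the items that layer $\ell$ selects in round $t$. Let $Z_\ell=\sum_tZ_{\ell,t}$. Define a random scale $W$ and \emph{penalties} $\Psi_\ell$ by
\[
W=\theta+Z_0/\epsilon,\qquad
\Psi_\ell(S)=w\,e^{-\epsilon\ell}\,W\sum_{j=1}^d\exp\big(\kappa\,c_j(S\setminus A^0)\big).
\]
The purpose of layer $0$ is to produce $W$. A rare round may be far more valuable than $\OPT$, and with a penalty of fixed scale the layers would plan to overspend in it. In such a realization $W$ is large as well.

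The \emph{net gain} of $v\notin S$ is $g_0(v\mid S)=\Delta(v\mid S)$ for layer $0$, and
\[
g_\ell(v\mid S)=\Delta(v\mid S)-\big(\Psi_{\ell-1}(S+v)-\Psi_{\ell-1}(S)\big)\qquad\text{for }\ell\ge1 .
\]
We call the subtracted term the \emph{price} of $v$. The price increases with $S$, so \eqref{eq:sub} gives
\begin{equation}\label{eq:net}
g_\ell(v\mid S')\le g_\ell(v\mid S)\qquad\text{for }S\subseteq S'\text{ and }v\notin S'.
\end{equation}

The \emph{context} $C$ of a step of layer $\ell$ is the union of $A^{\ell-1}$ and the items that layer $\ell$ has already selected. It includes the future selections of the lower layers. The \emph{score} of $v$ at a step in round $t$ is
\[
s(v)=\E[g_\ell(v\mid C)\mid\F_t],
\]
and $\hat s(v)$ is an estimate of it.

The policy {\sf Layered} executes this process until some selection would raise the total cost of layers $1,\dots,L$ above $1-3\epsilon$ in some coordinate. It omits that selection, and from then on runs only layer $0$. We denote its selected set by $R$, so that $A^0\subseteq R\subseteq A^L$. All other symbols, and all simulations, refer to the untruncated process.

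\subsection{Estimating the Scores}
The score conditions on $\F_t$, which includes states that no layer has observed. Nevertheless the layer can sample it. This is the reason why a policy that observes other items has no advantage over us.

\begin{proposition}\label{prop:score}
At each step of layer $\ell$, the score $s(v)$ is a function of the view. An unbiased sample of it can be drawn with one simulation of layers $0,\dots,\ell-1$ and one call to (O2).
\end{proposition}
\begin{proof}
The lower layers have finished their turns in round $t$. Their later behavior is determined by their views, which layer $\ell$ knows, and by $Y_t$. Hence the view of layer $\ell$ and $Y_t$ determine $z$, $C$ and the states of $C$. For $\ell\ge1$ they also determine $A^0$ and $W$. So they determine $g_\ell(v\mid C)$.

The view is $\F_t$-measurable. By (F2), $s(v)$ is therefore obtained by fixing the view and averaging over the law of $Y_t$ given $z_{\le t}$. To sample it, draw a fresh future with (O1), run the lower layers on it, call (O2) on the resulting context, and subtract the price.
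\end{proof}

The estimate $\hat s(v)$ is the mean of $q$ such samples, drawn with fresh coins. Let $\Err$ be the sum of $|\hat s(v)-s(v)|$ over all estimates of the process, not counting those made inside simulations. The latter need no accounting: scores are defined by the actual randomized lower layers, and these are simulated exactly. Put
\[
D=(1+4\epsilon)\beta\kappa/\epsilon,\qquad\zeta=\frac{\epsilon U}{D+2N},\qquad X=\beta N(2+\Lambda/U).
\]

\begin{proposition}\label{prop:time}
One can choose $q$ so that $\E[\Err]\le\zeta$ and the process runs in time $X^{O(L^3)}$.
\end{proposition}
\begin{proof}
We first bound the prices. Fix $\ell\ge1$ and $j$, and let $y$ be the $j$-th cost of the items selected so far by layer $\ell$. Every sampled price of $v$ is at least $we^{-\kappa}\theta\,(e^{\kappa(y+c_j(v))}-e^{\kappa y})$. If $v$ is selected, this is less than $\Lambda$. Since $w\theta=\epsilon U/(2d)$, we always have
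\[
e^{\kappa y}\le Q:=1+2Nde^\kappa\Lambda/(\epsilon U).
\]
Hence $\exp(\kappa c_j(C\setminus A^0))\le Q^L$ for every context. As $wd\le1$ and $e^{\kappa c_j(v)}-1\le1$, prices are at most $WQ^L$. Also $W\le\theta+N\Lambda/\epsilon$. These bounds hold in simulations too, so all samples lie in an interval of length $M=\Lambda+(\theta+N\Lambda/\epsilon)Q^L$.

Each layer makes at most $N^2$ estimates, each with expected error at most $M/\sqrt q$. So $q=\lceil((L+1)N^2M/\zeta)^2\rceil$ suffices. Since $K,d,1/\epsilon\le e^\kappa\le e^L$, we have $Q\le X^{O(L)}$ and $q\le X^{O(L^2)}$. Each additional layer thus multiplies the running time by $X^{O(L^2)}$.
\end{proof}

\subsection{Approximation Factor and Time-Complexity}
\begin{theorem}\label{thm:core}
Under \eqref{eq:small}, {\sf Layered} is feasible and runs in time $X^{O(L^3)}$. If the instance is also $(U,K,\beta)$-bounded, then for every $\beta$-feasible policy $\pi^*$,
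\[
\sigma({\sf Layered})\ge(1-e^{-1/\beta})\,\sigma(\pi^*)-12\epsilon U .
\]
\end{theorem}
\begin{proof}
In round $t$, layer $0$ selects at most $\epsilon k_t+1\le2\epsilon k_t$ items, and the other layers select at most $Lm_t\le(1-2\epsilon)k_t$. The $\bar c$-cost of layer $0$ is less than $\epsilon$ before round $\tau$ and at most $2\epsilon$ in round $\tau$. The truncation leaves room for this, so the policy is feasible. The running time is given by Proposition~\ref{prop:time}.

Write $\sigma^*=\sigma(\pi^*)$, and define
\[
F_\ell=\E f(A^\ell),\qquad\Phi_\ell=F_\ell-\E\Psi_\ell(A^\ell),\qquad P_\ell=\E\Psi_{\ell-1}(A^\ell).
\]
The analysis has four parts, proved in the lemmas below.
\begin{enumerate}
\item The potential starts close to zero (Lemma~\ref{lem:start}): $\Phi_0\ge-\epsilon U$.
\item Each layer $\ell\geq1$ raises the potential (Lemma~\ref{lem:start}):
\begin{equation}\label{eq:prog}
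\Phi_\ell-\Phi_{\ell-1}\ge\E Z_\ell+(1-e^{-\epsilon})P_\ell-\zeta .
\end{equation}
\item The same two quantities bound the distance from the benchmark (Lemma~\ref{lem:cert}):
\begin{equation}\label{eq:cert}
\sigma^*\le F_\ell+(\kappa/\epsilon)\,\E Z_\ell+(1+\epsilon)\kappa\beta P_\ell+\epsilon U+N\zeta .
\end{equation}
\item The last penalty pays for the truncation (Lemma~\ref{lem:trunc}): $\sigma({\sf Layered})\ge\Phi_L-N\zeta$.
\end{enumerate}
We have $F_\ell\le\Phi_\ell+P_\ell$ and $\kappa/\epsilon\le D$. Moreover,
\[
1+(1+\epsilon)\kappa\beta\le(1+2\epsilon)\kappa\beta\le D(\epsilon-\epsilon^2/2)\le D(1-e^{-\epsilon}).
\]
Put $\sigma'=\sigma^*-\epsilon U-(D+N)\zeta$. Then \eqref{eq:prog} and \eqref{eq:cert} give $\sigma'-\Phi_\ell\le D(\Phi_\ell-\Phi_{\ell-1})$, that is,
\[
\sigma'-\Phi_\ell\le\frac{D}{D+1}\,(\sigma'-\Phi_{\ell-1}).
\]
By Part 1, $\sigma'-\Phi_0\le\sigma^*$, and so $\sigma'-\Phi_L\le e^{-L/(D+1)}\sigma^*$.

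Now $L\ge(1-5\epsilon)\kappa/\epsilon$ and $D+1\le(1+5\epsilon)\beta\kappa/\epsilon$. Hence $L/(D+1)\ge(1-10\epsilon)/\beta$, and $e^{-L/(D+1)}\le e^{-1/\beta}+10\epsilon$. By Part 4 and the choice of $\zeta$,
\[
\sigma({\sf Layered})\ge\sigma^*-2\epsilon U-(e^{-1/\beta}+10\epsilon)\sigma^* .
\]
The claim follows from $\sigma^*\le U$.
\end{proof}

\begin{theorem}\label{thm:pack}
For $\epsilon\in(0,1)$ there is $\Gamma=O(\epsilon^{-3}\log(2Kd/\epsilon))$ with the following property. On instances of CMSm with $d$ budgets, spread at most $K$, costs at most $1/\Gamma$ and quotas at least $\Gamma$, there is a $(1-1/e-\epsilon)$-approximate policy with running time $N^{\mathrm{poly}(1/\epsilon,\log(Kd))}$.
\end{theorem}
\begin{proof}
Let $\epsilon'=\epsilon/30$, and choose $\Gamma$ so that \eqref{eq:small} holds with accuracy $\epsilon'$. Consider {\sf Layered} with $\beta=1$ and $U=\lambda,2\lambda,4\lambda,\dots$, up to the first value above $N\Lambda$. All these policies are feasible and meet the time bound. One guess has $\OPT\le U\le2\OPT$. For it the instance is $(U,K,1)$-bounded, and Theorem~\ref{thm:core} gives value at least $(1-1/e-24\epsilon')\OPT$.

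Before round $1$, simulate each candidate $\mathrm{poly}(N/\epsilon)$ times and adopt the one with the best average. Values lie in $[0,N\Lambda]$, so this choice loses at most $\epsilon'\lambda$ in expectation.
\end{proof}

\subsection{Technical Lemmas}
Throughout this subsection the instance is $(U,K,\beta)$-bounded.

\begin{lemma}\label{lem:start}
Inequality \eqref{eq:prog} holds. Moreover, $\Phi_0\ge-\epsilon U$ and $\Pb[\tau<T]\le\epsilon/K$.
\end{lemma}
\begin{proof}
The event that layer $\ell$ selects $v$ at a given step of round $t$ belongs to $\F_t$. So the net gains $g_\ell(v\mid C)$ of its selected items have the same expected sum as their scores, and this is at least $\E Z_\ell-\zeta$.

List the selections layer by layer, each layer in chronological order. This is an exploration, and the items that precede a selection are exactly its context. Apply Lemma~\ref{lem:tel} and telescope the prices. We get $F_0\ge\E Z_0-\zeta$ and, for $\ell\ge1$,
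\[
F_\ell-F_{\ell-1}-P_\ell+\E\Psi_{\ell-1}(A^{\ell-1})\ge\E Z_\ell-\zeta .
\]
Since $\Phi_\ell=F_\ell-e^{-\epsilon}P_\ell$, this is \eqref{eq:prog}.

Layer $0$ alone is a feasible policy, so $\E Z_0\le U+\zeta\le2U$. Thus $\E W\le4KU/\epsilon^2$, and $\Phi_0\ge-wd\,\E W\ge-\epsilon U$. If $\tau<T$, then $Z_0\ge\theta\bar c(A^0)\ge\theta\epsilon$. By Markov's inequality this has probability at most $2U/(\theta\epsilon)=\epsilon/K$.
\end{proof}

\begin{lemma}\label{lem:res}
Let $v\in V_t$. On the event that $t\le\tau$ and $v\notin A^\ell$,
\[
\E[g_\ell(v\mid A^\ell)\mid\F_t]\le\Err+
\begin{cases}
\theta\bar c(v)+b(v)Z_{0,t}/\epsilon&\text{if }\ell=0,\\
Z_{\ell,t}/m_t&\text{if }\ell\ge1.
\end{cases}
\]
\end{lemma}
\begin{proof}
The event belongs to $\F_t$. At every step of layer $\ell$ in round $t$, the item $v$ is estimated and the context is contained in $A^\ell$. By \eqref{eq:net}, the left side is at most $s(v)\le\hat s(v)+\Err$ at each of these steps. It remains to find a step at which $\hat s(v)$ is small.

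Let $\ell=0$. If $\hat s(v)\le\theta\bar c(v)$ at some step, we are done. Otherwise $v$ was always eligible, so the turn ended with total weight at least $\epsilon$. Some selected item then had ratio $\hat s/b$ at most $Z_{0,t}/\epsilon$, and at that step the ratio of $v$ was no larger.

Let $\ell\ge1$. If $\hat s(v)\le0$ at some step, we are done. Otherwise the layer selected $m_t$ items. One of them had estimate at most $Z_{\ell,t}/m_t$, and at that step $\hat s(v)$ was no larger.
\end{proof}

For a policy that selects the set $O$, let $O_{<v}$ be the items it selects before $v$, and put
\[
\Tail_h=\sum_{v\in O\cap V_{>h}}\Delta(v\mid O_{<v}\cap V_{>h}).
\]
The next lemma does not use \eqref{eq:small}.

\begin{lemma}\label{lem:tail}
For every $\beta$-feasible policy and every round $h$, $\E[\Tail_h\mid\F_h]\le KU$.
\end{lemma}
\begin{proof}
Fix $(z_{\le h},\eta_{\le h},\rho_{\le h})$. Let $\pi'$ be the policy that selects nothing up to round $h$ and, if the signals are $z_{\le h}$, continues as the given policy does after this fixed past. Otherwise $\pi'$ selects nothing at all. It is $\beta$-feasible.

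The sum $\Tail_h$ for $\pi'$ is a function of $z$, $\eta_{>h}$ and $\rho_{>h}$. Given $z_{\le h}$, these are independent of the rest of the fixed past. So the mean of $\Tail_h$ given the fixed past equals its mean for $\pi'$ given $z_{\le h}$ alone. By Lemma~\ref{lem:tel} this is the conditional value of $\pi'$, which is at most $KU$ by (B2).
\end{proof}

\begin{lemma}\label{lem:cert}
Inequality \eqref{eq:cert} holds for every $\ell\in[L]$.
\end{lemma}
\begin{proof}
Run $\pi^*$ on the same signals and states as the layered process, and let $O$ be its set. List $A^\ell$ and then $O\setminus A^\ell$. By monotonicity and Lemma~\ref{lem:tel},
\[
\sigma^*\le\E f(A^\ell\cup O)=F_\ell+\E\sum_{v\in O\setminus A^\ell}\Delta(v\mid A^\ell\cup O_{<v}).
\]
By \eqref{eq:sub}, the items after round $\tau$ contribute at most $\E[\Tail_\tau]$. We have $\{\tau=h\}\in\F_h$ and $\Tail_T=0$. So Lemmas~\ref{lem:tail} and~\ref{lem:start} bound this by $KU\cdot\Pb[\tau<T]\le\epsilon U$.

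Each remaining item contributes at most $\Delta(v\mid A^\ell)$, which is $g_\ell(v\mid A^\ell)$ plus the price of $v$ at $A^\ell$. For $v\in V_t$, the event that $t\le\tau$ and $v\in O\setminus A^\ell$ belongs to $\F_t$ by (F1). We may therefore replace the net gain by its conditional expectation given $\F_t$, and apply Lemma~\ref{lem:res}. Since $|O\cap V_t|\le k_t$, the net gains contribute at most
\[
\sum_t\frac{k_t}{m_t}\,\E Z_{\ell,t}+N\zeta\le\frac\kappa\epsilon\,\E Z_\ell+N\zeta .
\]
Finally, $\kappa c_j(v)\le\epsilon$ implies $e^{\kappa c_j(v)}-1\le(1+\epsilon)\kappa c_j(v)$. As $c_j(O)\le\beta$ for every $j$, the prices add up to at most $(1+\epsilon)\kappa\beta\,\Psi_{\ell-1}(A^\ell)$ in every realization.
\end{proof}

\begin{lemma}\label{lem:trunc}
$\sigma({\sf Layered})\ge\Phi_L-N\zeta$.
\end{lemma}
\begin{proof}
List $A^0$ first, and then the rest of $A^L$ in chronological order. This is an exploration, and so is its initial segment $R$. Let $S=A^L\setminus R$. By Lemma~\ref{lem:tel} and \eqref{eq:sub},
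\[
F_L-\E f(R)\le\E\sum_{v\in S}\Delta(v\mid A^0).
\]
For $v\in V_t$, the event $v\in S$ belongs to $\F_t$ and implies $t\le\tau$ and $v\notin A^0$. Apply Lemma~\ref{lem:res} with $\ell=0$, and use $|S\cap V_t|\le k_t$. The right side is then at most
\[
N\zeta+\E\sum_t\sum_{v\in S\cap V_t}\Big(\theta\bar c(v)+\Big(\bar c(v)+\frac1{k_t}\Big)\frac{Z_{0,t}}\epsilon\Big)
\le N\zeta+\E\big[W(\bar c(S)+1)\mathbf 1_{S\ne\emptyset}\big].
\]
Suppose that $S\ne\emptyset$, and let $x=\max_jc_j(A^L\setminus A^0)$. Then $x=1-3\epsilon+y$ for some $y>0$. Using $we^{\kappa\epsilon}=2d$ and $\epsilon L\le(1-4\epsilon)\kappa$, we get
\[
\bar c(S)+1\le d(x+1)\le2d\,e^{\kappa y}=w\,e^{\kappa x-(1-4\epsilon)\kappa}\le w\,e^{-\epsilon L}e^{\kappa x}.
\]
Hence $W(\bar c(S)+1)\mathbf 1_{S\ne\emptyset}\le\Psi_L(A^L)$, and the claim follows.
\end{proof}

\section{Small Budgets and Small Quotas}\label{sec:small}
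\subsection{An Arbitrary Total Budget}
We now prove our main result, which has no condition on $B$. For small $B$ we add one item at a time. Choosing when and where to add it is again an instance of CMSm, whose signals are the history of the current policy.

\begin{theorem}\label{thm:card}
For every $\epsilon\in(0,1)$, CMSm with a total budget of $B$ items and spread at most $K$ has a $(1-1/e-\epsilon)$-approximate policy with running time $N^{\mathrm{poly}(1/\epsilon,\log K)}$. For fixed $\epsilon$, this is polynomial for independent rounds and quasi-polynomial for all instances.
\end{theorem}
\begin{proof}
Let $\epsilon'=\epsilon/30$. By Theorem~\ref{thm:pack} we may assume $B<\Gamma$. As in its proof, at a loss of $\epsilon'\lambda$ we may assume that we know $U\in[\OPT,2\OPT]$. We build policies $\pi_0,\dots,\pi_B$, where $\pi_i$ selects at most $i$ items.

Fix $i<B$, and let $A$ be the set selected by $\pi_i$. Put $\beta=\lceil1/\epsilon'\rceil$ and $\epsilon''=\epsilon'/(\beta B)$. Let $m$ be the least integer for which the cost $1/m$ satisfies \eqref{eq:small} with accuracy $\epsilon''$ and $d=1$. We define an auxiliary instance $I'$ without quotas.

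Its signal $z'_t$ records everything that $\pi_i$ has seen and done, coins included, when it finishes selecting in round $t$. An extra round without items has the final record of $\pi_i$ as its signal. Thus $\Delta(v\mid A)$ is a function of $z'$. Each item $v$ is replaced by $\beta m$ copies in the same round. Each copy has a trivial state, cost $1/m$ and value $\Delta(v\mid A)/m$. The objective is the sum of the values, so it satisfies \eqref{eq:sub}. The oracles of $I'$ are implemented by simulating $\pi_i$ and calling (O2).

\emph{Part 1: a policy for $I'$ yields one more item.} Let $a\in\{1,\beta\}$, and let $\pi'$ be $a$-feasible for $I'$. Draw $r\in[am]$ uniformly, and run $\pi'$ alongside $\pi_i$. Let $u$ be the item underlying the $r$-th copy that $\pi'$ takes. If $u$ exists and $\pi_i$ has not selected it, select it too. This defines a policy $\pi_i\oplus\pi'$ with at most $i+1$ items. Read $\Delta(u\mid A)$ as $0$ if $u$ does not exist. By Lemma~\ref{lem:tel}, the value of $\pi'$ in $I'$ is
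\begin{equation}\label{eq:aux}
a\,\E\Delta(u\mid A)=a\big(\sigma(\pi_i\oplus\pi')-\sigma(\pi_i)\big)\le\beta U .
\end{equation}
If $\pi'$ takes nothing up to round $h$, then $\Delta(u\mid A)$ is at most the sum $\Tail_h$ of $\pi_i\oplus\pi'$. The original instance is $(U,K,1)$-bounded, and $z'_{\le h}$ is $\F_h$-measurable. So Lemma~\ref{lem:tail} bounds the conditional value of $\pi'$ by $\beta KU$. Hence $I'$ is $(\beta U,K,\beta)$-bounded.

\emph{Part 2: $I'$ has a good $\beta$-feasible policy.} Let $O$ be the set of an optimal policy run in the same environment as $\pi_i$, and let $O_t=O\cap V_t$. By Lemma~\ref{lem:tel} and \eqref{eq:sub},
\[
\OPT-\sigma(\pi_i)\le\E\sum_{v\in O}\Delta(v\mid A).
\]
The signals $z'_{>t}$ are a function of $z'_{\le t}$ and $Y_t$. By (F1) and (F2), they are independent of $O_{\le t}$ given $z'_{\le t}$. So the law of $O_t$ given $(z',O_{<t})$ depends only on $(z'_{\le t},O_{<t})$. A policy for $I'$ can therefore draw, round by round, a set $O'$ such that $(z',O')$ has the law of $(z',O)$. It need not be efficient.

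Let this policy choose $j\in[B]$ uniformly in advance, and take all copies of the $j$-th item of $O'$, if there is one. Here the items are ordered by round, with ties broken in a fixed way. Its value is at least $(\beta/B)(\OPT-\sigma(\pi_i))$.

\emph{Part 3: the recurrence.} Let $\pi'$ be {\sf Layered} on $I'$ with parameters $\beta U,K,\beta,\epsilon''$, and let $\pi_{i+1}=\pi_i\oplus\pi'$ with $a=1$. We have $\beta(1-e^{-1/\beta})\ge1-\epsilon'$ and $0\le\OPT-\sigma(\pi_i)\le U$. So Theorem~\ref{thm:core} and \eqref{eq:aux} give
\[
\sigma(\pi_{i+1})-\sigma(\pi_i)\ge\frac{\OPT-\sigma(\pi_i)}B-\frac{13\epsilon'U}B .
\]
Therefore $\OPT-\sigma(\pi_B)\le(1-1/B)^B\OPT+13\epsilon'U\le(1/e+26\epsilon')\OPT$.

Each of the $B<\Gamma$ iterations multiplies the running time by $N^{\mathrm{poly}(1/\epsilon,\log K)}$, which gives the stated bound.
\end{proof}

\subsection{Multi-round Influence Maximization}
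In the adaptive problem of \cite{Sun}, the $T$ rounds have independent and identically distributed live-edge graphs, drawn from a triggering model. A policy picks at most $k$ seeds per round, and then sees the subgraph reachable from them. Its value is the expected number of nodes reached in at least one round. For general triggering models \eqref{eq:sub} can fail, so we need a variant of Theorem~\ref{thm:pack}.

\begin{proposition}\label{prop:point}
With delayed feedback, Theorems~\ref{thm:core} and~\ref{thm:pack} remain true if \eqref{eq:sub} and (O2) are replaced by the following assumption: $f$ is submodular in every realization, and $f(S)$ can be computed from $z$, $S$ and the states of $S$.
\end{proposition}
\begin{proof}
Redefine $\Delta(v\mid S)=f(S+v)-f(S)$. Then \eqref{eq:sub} holds by submodularity, and Lemma~\ref{lem:tel} is a telescoping sum. The only difference is that $\Delta(v\mid S)$ now depends also on the state of $v$. We used the dependence of $\Delta$ on the states in two places. In Proposition~\ref{prop:score}, the state of $v\in V_t$ is part of $Y_t$, because feedback is delayed. So the argument stands, and $\Delta(v\mid C)$ is computed from the simulated future. In Lemma~\ref{lem:tail}, the state of $v$ is part of $\eta_{>h}$, as required.
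\end{proof}

\begin{theorem}\label{thm:sun}
For every fixed $\epsilon>0$, adaptive multi-round influence maximization has a polynomial-time $(1-1/e-\epsilon)$-approximation, for all $k$ and $T$.
\end{theorem}
\begin{proof}
Let the state of item $(t,v)$ be the subgraph reachable from $v$ in round $t$. The objective is a coverage function of the states. If $k\ge\Gamma$, apply Proposition~\ref{prop:point} with $K=d=1$ and zero costs.

If $k<\Gamma$, there are polynomially many seed sets, and we use the round-by-round greedy policy of \cite{Sun} with exhaustive search in each round. Let $A$ be the set of nodes reached so far. Let $g(A)$ be the largest expected number of nodes outside $A$ that one seed set reaches. An optimal policy run on fresh graphs reaches, in expectation, at most $g(A)$ nodes outside $A$ per round. Hence $\OPT\le|A|+Tg(A)$.

By sampling, we find a seed set with expected gain at least $g(A)-\epsilon/T\ge(\OPT-|A|-\epsilon)/T$. After $T$ rounds the expected value is at least $(1-1/e)\OPT-\epsilon$, and $\OPT\ge1$.
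\end{proof}

Both problems of this section contain maximum coverage. So no polynomial-time policy achieves a constant above $1-1/e$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ \cite{Feige}.

\section{Hidden Correlations}
So far, all dependence between rounds has passed through public signals. We now remove the signals and let $\eta=(\eta_1,\dots,\eta_T)$ have an arbitrary joint distribution, from which we can sample. We keep \eqref{eq:sub}, (O2), immediate feedback and a total budget of $B\ge2$ items.

\begin{theorem}\label{thm:hidden}
In this model there is a polynomial-time $\Omega(1/\log B)$-approximate policy. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy is $12/\lfloor\log_2(B/2)\rfloor$-approximate for all large $B$, even if the objective is additive over the rounds.
\end{theorem}
\begin{proof}
\emph{The policy.} Guess $U\in[\OPT,2\OPT]$. Let $\theta_i=2^{-i}U$ for $i=0,\dots,r$, where $r=\lceil\log_2(8B)\rceil$. Policy $\pi_i$ scans the items once, round by round, and estimates the marginal $\Delta$ of each with respect to its current set. It selects the item if the estimate is at least $\theta_i$ and budget remains.

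Run all these policies on the same states. Let $S$ be the union of their sets, $Z$ the sum of the estimates of all their selections, and $\Err$ the sum of all absolute estimation errors. Let $\Sigma=\sum_i\sigma(\pi_i)$. Lemma~\ref{lem:tel} does not use independence, and together with \eqref{eq:sub} it gives $\E f(S)\le\Sigma$ and $\E Z\le\Sigma+\E[\Err]$.

Let $g=\max_v\Delta(v\mid S)$, and note that $g\le\max_v\Delta(v\mid\emptyset)\le U$. If $g-\Err\ge\theta_r$, choose $i$ with $\theta_i\le g-\Err\le2\theta_i$. Policy $\pi_i$ rejected the maximizer although its estimate was at least $\theta_i$. So $\pi_i$ had spent its budget, and $Z\ge B\theta_i$. In all cases, $Bg\le2Z+B\theta_r+B\,\Err$. Hence
\[
\OPT\le\E f(S)+B\,\E g\le3\Sigma+\OPT/4+(B+2)\E[\Err].
\]
Polynomially many samples make the last term at most $\lambda/4$. Then $\Sigma\ge\OPT/6$, and some $\pi_i$ has value at least $\OPT/(6(r+1))$. We choose $U$ and $i$ by simulation.

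\emph{Hardness.} Given a set system and an integer $k$, it is NP-hard to distinguish whether $k$ sets cover the universe or no $2k$ sets do \cite{BGLR}. Taking disjoint copies, we may assume that $k$ is large. We hide the horizon of a classical stopping example (see \cite{HK}) behind such an instance.

Let $B=2k$ and $m=\lfloor\log_2k\rfloor$, and number the rounds $0,\dots,m$. Draw $J\in[m]$ with $\Pb[J\ge t]=2^{1-t}$. Give each element of the universe a \emph{share} in $\mathbb Z_m$, uniformly at random subject to the shares summing to $J$ modulo $m$.

The items of round $0$ are the sets. They have no value, and the state of a set lists the shares of its elements. Each round $t\ge1$ has $B$ items, all with state $\mathbf 1_{J\ge t}$. Selecting $x$ of them earns $2^tx$ if $J\ge t$, and $2^t\min\{x,1\}$ otherwise. A new item of round $t$ thus has marginal $2^t$, unless an item of that round has been seen in state $0$, in which case its marginal is $0$. So \eqref{eq:sub} holds. Sampling, also conditionally on observed states, takes polynomial time.

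If $k$ sets cover the universe, a policy can select them, learn $J$, and select $k$ items in round $J$. It earns $k\,\E[2^J]\ge km$.

Suppose that no $2k$ sets cover the universe, and fix the coins of a policy. Each possible transcript of round $0$ fixes the values of a proper subset of the shares, so the transcript is independent of $J$. Fix the transcript too. Let $b_t$ be the number of items selected in round $t$ when all states seen after round $0$ equal $1$. Then $\sum_tb_t\le B$, and the policy selects exactly $b_t$ items in round $t$ whenever $J\ge t$. Its value is at most
\[
\sum_{t=1}^m\big(2^{1-t}\cdot2^tb_t+2^t\big)\le2B+2^{m+1}\le6k .
\]
A $12/m$-approximate policy therefore has value at least $12k$ in the first case and at most $6k$ in the second. Its reward never exceeds $2k^2$, so polynomially many simulations distinguish the two cases.
\end{proof}

\section{Conclusions}
We showed that adaptive submodular maximization keeps its approximation threshold of $1-1/e$ when the selections are spread over irrevocable rounds. This holds however the objective couples the rounds, provided that their statistical dependence is public. With hidden dependence, a logarithmic loss is unavoidable.

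Several questions remain. The exponent of our running time grows with $1/\epsilon$, so the algorithm is not a practical one. We do not know whether the dependence on the spread can be removed. Theorem~\ref{thm:pack} requires small costs and large quotas, and we lifted these conditions only in the two cases of Section~\ref{sec:small}. Finally, our results do not determine the budget-adaptivity gap of \cite{AFV}.

\appendix
\section{Mapping Influence Maximization to CMSm}\label{app}
Fix $z$. In round $t$, each edge is \emph{live} independently, with its probability for that round. The state of item $(t,v)$ is the set of nodes reachable from $v$ along these live edges. Given the states of a set $S$ of items, let $R_t$ be the union of the states observed in round $t$, and let $M_u=\{t:u\in R_t\}$. Then $f(S)=\sum_u\varphi_u(M_u)$, which is monotone. The bound on $\Lambda/\lambda$ holds if the nonzero values $\varphi_u(\{t\})$ are within a polynomial factor of each other.

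The observation in round $t$ is an event determined by the edges with tail in $R_t$, and it implies that no live edge leaves $R_t$. All other edges keep their prior distribution. Let $p_t(v,u;R_t)$ be the prior probability that $v$ reaches $u$ in round $t$ once the nodes of $R_t$ are deleted. It is $0$ if $v$ or $u$ lies in $R_t$. Then
\[
\Delta((t,v)\mid S)=\sum_up_t(v,u;R_t)\,\big(\varphi_u(M_u\cup\{t\})-\varphi_u(M_u)\big).
\]
When $S$ grows, so do $R_t$ and $M_u$. Both factors of each term are non-negative and can only decrease, which proves \eqref{eq:sub}. Simulating one cascade from $v$ in the graph without $R_t$ implements (O2).
\end{document}
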